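\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}

\title{\bf A Short Proof of the Super/Submodularity Conditions\\ in Min-Cost Flow Interdiction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Zhou, Jiang, and Shen characterized when the optimal value of a min-cost flow problem is submodular or supermodular with respect to attacks on supplies/demands, capacities, and costs. We give a short, self-contained proof of this characterization. Sufficiency, for both properties and all types of attack at once, follows from choosing a nearest point and taking one step along an augmenting path. Necessity follows from three linear programs in two variables. The proof uses no duality, rank criteria, lattice programming, or flow decomposition. It also shows that one case of the necessity claim fails if every attack is required to leave the problem feasible, and we determine the exact condition under that requirement.
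\end{abstract}

\section{Introduction}\label{sec:intro}

Network interdiction is a game in two moves. An attacker damages a subset $X$ of a set $S$ of network components, and a defender then operates the damaged network at least cost $\phi(X)$. In its simplest form, the attacker's problem is
\[
\max\{\phi(X): X\subseteq S,\ |X|\le\Gamma\}
\]
for a budget $\Gamma$. Strong valid inequalities for this problem are available when the value function $\phi$ has one of the following properties.

\begin{definition}
A function $\phi:2^S\to\R\cup\{+\infty\}$ is \emph{submodular} if
\[
\phi(X'\cup X'')+\phi(X'\cap X'')\le\phi(X')+\phi(X'')\qquad\text{for all }X',X''\subseteq S,
\]
and \emph{supermodular} if the reverse inequality always holds.
\end{definition}

We set $\phi(X)=+\infty$ when the defender's problem is infeasible, and say that an instance has \emph{complete recourse} if $\phi$ is finite everywhere.

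The main theorem of Zhou, Jiang, and Shen \cite[Propositions 2, 4, 6, and 7]{ZJS} concerns a defender who solves a min-cost flow (MinCF) problem. Attacks on supplies/demands always give a supermodular $\phi$. Attacks on arcs give a submodular $\phi$ for all data exactly when no path traverses two attackable arcs in opposite directions, and a supermodular $\phi$ exactly when no path traverses two of them in the same direction. The purpose of this paper is to prove that theorem simply.

\subsection{Review of Most Relevant Literature}

The proof in \cite{ZJS} rests on two general criteria for parametric linear programs (LPs), due to Long, Qi, and Zhang \cite{LQZ} and to Chen, Long, and Qi \cite{CLQ}. Each is a rank condition on exponentially many submatrices. These conditions are translated into graph language separately for demands, for capacities, and, after dualizing, for costs. A large-penalty reduction then handles mixed attacks. We know of no other proof of the full characterization.

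The sufficiency half is classical in substance. Following Shapley's work on maximum flows \cite{Shapley}, Gale and Politof \cite{GP} showed that two arcs of a circulation problem are complements if all cycles through both orient them alike, and substitutes if all such cycles orient them oppositely. Granot and Veinott \cite{GV} treated convex costs and sets of arcs, and Murota and Shioura \cite{MS} explained the phenomenon through discrete convexity. Adding a node that collects surplus flow turns the paths of \cite{ZJS} into the cycles of this theory. The standard proof there decomposes the difference of two optimal flows into conformal cycles, selects some of the cycles, and transfers them from one flow to the other.

We borrow from this literature the idea of replacing two flows by two others with the same sum. However, we obtain the new flows from a single projection, so there is no decomposition to construct and regroup. All that remains of it is the existence of one augmenting path, which goes back to Ford and Fulkerson \cite{FF}. Two further devices are familiar in other settings. Baum and Trotter \cite{BT} split a vector by intersecting a polyhedron with a reflected copy, and improving a closest point by one exchange is a common argument in discrete convex analysis \cite{Murota}.

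\subsection{Preliminary}

Let $\cG=(\cV,\cA)$ be a directed graph without loops. Its incidence matrix $T$ has entry $-1$ at the tail and $1$ at the head of each arc. We call the members of $\cE:=\cA\cup\cV$ \emph{elements}. Every $y\in\R^{\cA}$ is given a coordinate at each element by letting
\[
y_v:=-(Ty)_v
\]
be its net outflow at node $v$.

\begin{definition}\label{def:path}
A \emph{path} consists of nodes $v_0,\dots,v_k$ and distinct arcs $a_1,\dots,a_k$, with $k\ge1$, where $a_r$ is either $(v_{r-1},v_r)$ (\emph{forward}) or $(v_r,v_{r-1})$ (\emph{backward}). The nodes are distinct, except that $v_k=v_0$ is allowed, in which case the path is a \emph{cycle}. The nodes $v_1,\dots,v_{k-1}$ are \emph{interior}. The \emph{path vector} $\chi\in\R^{\cA}$ is $1$ on forward arcs, $-1$ on backward arcs, and $0$ on all other arcs. Distinct arcs $i,j$ have the \emph{same direction} in the path if $\chi_i\chi_j=1$, and \emph{opposite directions} if $\chi_i\chi_j=-1$.
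\end{definition}

The node coordinates of $\chi$ vanish, except that $\chi_{v_0}=1$ and $\chi_{v_k}=-1$ when $v_0\ne v_k$. We say that $\chi$ \emph{conforms} to $w\in\R^{\cA}$ if $\chi_ew_e>0$ for every element $e$ with $\chi_e\ne0$. The following standard fact is our only tool. Appendix~\ref{apd:path} includes its proof.

\begin{lemma}\label{lem:path}
If $w\in\R^{\cA}$ and $w_j\neq0$ for an element $j$, then some path vector $\chi$ with $\chi_j\ne0$ conforms to $w$.
\end{lemma}

\subsection{Contributions of the Paper}

\begin{enumerate}
\item We derive all sufficiency statements from one nearest-point argument. It makes no distinction between types of attack, needs no reduction to pairs of attacks, and treats submodularity and supermodularity as two choices of a sign.
\item We prove necessity by three explicit instances, which work for any prescribed positive attack strengths and any mixture of cost and capacity attacks.
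\item We show that, under complete recourse, the condition for submodularity is not necessary for capacity attacks, and we identify all the exceptions.
\end{enumerate}

\subsection{Structure of the Paper}

Section~\ref{sec:general} states the characterization and the exchange lemma behind it. Section~\ref{sec:recourse} treats complete recourse, and Section~\ref{sec:conclusions} concludes. The whole proof of the characterization is in Appendices~\ref{apd:path}--\ref{apd:main}; the remaining two appendices prove supplementary results.

\medskip
\noindent\emph{Notations:} For $I\subseteq\cE$, we write $y_I:=(y_e)_{e\in I}$. Vector inequalities are coordinatewise, and distances are Euclidean distances in $\R^{\cA}$. The bracket $[\,\cdot\,]$ is $1$ if the enclosed statement is true and $0$ otherwise.

\section{Super/Submodularity Conditions in MinCF Interdiction}\label{sec:general}

\subsection{Attacks on Supplies/Demands, Flow Capacities, and Cost Coefficients}

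Let $S$ be the disjoint union of $S^d\subseteq\cV$, $S^f\subseteq\cA$, and $S^c\subseteq\cA$, the elements whose demand, capacity, or cost can be attacked. Fix strengths $\delta_e>0$ for $e\in S$, and put $\delta_e=0$ otherwise. For data $c\in\R^{\cA}$, $d\in\R^{\cV}$, and $f\in\R_+^{\cA}$, the defender's problem after an attack $X\subseteq S$ is
\begin{equation}\label{eq:model}
\begin{aligned}
\phi(X)=\min_{y\in\R^{\cA}}~&c^\top y+\sum_{e\in X\cap S^c}\delta_ey_e\\
\text{s.t.}~&(Ty)_v\ge d_v+\delta_v[v\in X], &&v\in\cV,\\
&0\le y_e\le f_e-\delta_e[e\in X\cap S^f], &&e\in\cA.
\end{aligned}
\end{equation}

Proposition~\ref{pps:main} is the characterization of \cite{ZJS}. It is proved in Appendix~\ref{apd:main}.

\begin{proposition}\label{pps:main}
Fix $\cG$, $S^d$, $S^f$, $S^c$, and $\delta$, and let $\phi$ be given by \eqref{eq:model}.\\
(i) If $S\subseteq\cV$, then $\phi$ is supermodular for all $c$, $d$, and $f$.\\
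(ii) If $S\subseteq\cA$, then $\phi$ is submodular for all $c$, $d$, and $f$ if and only if any two arcs of $S$ have the same direction in every path containing both.\\
(iii) If $S\subseteq\cA$, then $\phi$ is supermodular for all $c$, $d$, and $f$ if and only if any two arcs of $S$ have opposite directions in every path containing both.\\
These statements remain true when the data are restricted to those with complete recourse, except possibly the ``only if'' part of (ii) when $|S^f|\ge2$.
\end{proposition}

Part (i) is Proposition 2 of \cite{ZJS}. Parts (ii) and (iii) are its Propositions 4 (capacities), 6 (costs), and 7 (mixed attacks). The exception in the last sentence cannot be removed, and Section~\ref{sec:recourse} settles it.

\begin{remark}
Two conventions are needed for the statement to be true. First, attackable arcs must have positive strength, as they do in the proofs of \cite{ZJS}, since an attack of strength zero has no effect. Second, Definition~\ref{def:path} admits cycles of length two, which the definition in \cite{ZJS} omits. This matters only for two attackable arcs with the same pair of ends. Without such cycles, two antiparallel arcs would satisfy the condition in (iii) vacuously, although the first row of Table~\ref{tab:instances} below shows that supermodularity fails for them.
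\end{remark}

\subsection{Exchange of Flows}

Call $Q\subseteq\R^{\cA}$ a \emph{flow polyhedron} if it is defined by confining each coordinate $y_e$, $e\in\cE$, to a closed interval, possibly unbounded. Sufficiency in Proposition~\ref{pps:main} comes from the next lemma, which is proved in Appendix~\ref{apd:exchange}.

\begin{lemma}\label{lem:exchange}
Let $I,J\subseteq\cE$ and $\sigma\in\{1,-1\}$ satisfy
\begin{equation}\label{eq:sign}
\sigma\chi_i\chi_j\ge0\qquad\text{for all }i\in I,\ j\in J,\text{ and path vectors }\chi.
\end{equation}
For any $y,y'$ in a flow polyhedron $Q$, there are $z,z'\in Q$ with
\[
z+z'=y+y',\qquad z_I\le y_I,\qquad \sigma z_J\le\sigma y'_J.
\]
\end{lemma}

The lemma is useful because splitting $y+y'$ in a different way does not change its total cost before attacks, while the harm done by an attack on $e$ can only decrease when the coordinate at $e$ decreases.

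\subsection{Special Cases: Facility Location, Shortest Path, and Maximum Flow}

Capacitated facility location interdiction is Proposition~\ref{pps:main}(i) on a bipartite graph. In shortest path (SP) interdiction, costs $c\ge0$ are attacked, and the constraints are $y\ge0$ and $Ty=d$, where $d$ specifies an origin and a destination. In maximum flow (MaxF) interdiction, capacities are attacked, flow is conserved outside a set $\cV_s$ of sources and sinks, and the net inflow to the sinks is maximized. The same proof gives the sufficient conditions of \cite[Propositions 5 and 8]{ZJS}; see Appendix~\ref{apd:special}.

\begin{corollary}\label{crl:special}
Assume complete recourse.\\
(i) The SP value is submodular (supermodular) if any two attackable arcs have the same direction (opposite directions) in every cycle containing both.\\
(ii) The MaxF value is supermodular (submodular) if any two attackable arcs have the same direction (opposite directions) in every path that contains both and has no interior node in $\cV_s$.
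\end{corollary}

These conditions are stated in \cite{ZJS} as equivalences, but they are not necessary in general. On a directed triangle with all arcs attackable, the SP value is affine in the attack, hence supermodular. With source $s$, sink $t$, and arcs $(s,t),(s,u),(u,v)$, of which the last two are attackable, the MaxF value is constant, hence submodular.

\section{Incorporation of Complete Recourse}\label{sec:recourse}

Complete recourse is a standing assumption in \cite{ZJS}. If ``for all $c$, $d$, and $f$'' is read subject to it, then the necessity claim in \cite[Proposition 4(ii)]{ZJS}, and hence in its mixed version, fails.

\begin{example}\label{exp:funnel}
Let $\cG$ consist of the arcs $1=(u_1,v)$ and $2=(u_2,v)$ on three nodes, with $S=S^f=\{1,2\}$. The constraints are $y_1+y_2\ge d_v$ and $0\le y_r\le b_r$, where $b_r:=\min\{f_r-\delta_r[r\in X],-d_{u_r}\}$. Assume complete recourse and, by symmetry, $c_1\le c_2$. If $c_2<0$, the value is $c_1b_1+c_2b_2$. If $c_2\ge0$, some optimal flow has $y_2=\max\{d_v-b_1,0\}$, and the value does not depend on $b_2$. In both cases $\phi$ is submodular, although the two arcs have opposite directions.
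\end{example}

All exceptions are of this kind.

\begin{definition}
A path is a \emph{funnel} if its first arc is forward, its last arc is backward, both belong to $S^f$, and no other arc of $\cG$ has exactly one end among the interior nodes of the path.
\end{definition}

\begin{proposition}\label{pps:recourse}
Let $S\subseteq\cA$. The function $\phi$ in \eqref{eq:model} is submodular for all data with complete recourse if and only if every path whose first and last arcs belong to $S$ and have opposite directions is a funnel.
\end{proposition}

The proof, in Appendix~\ref{apd:recourse}, adds one step to each half of the proof of Proposition~\ref{pps:main}.

\section{Conclusions}\label{sec:conclusions}

The path conditions for MinCF interdiction are sufficient because one augmenting step would otherwise improve a nearest point. They are necessary because a violating path can be made to behave like two arcs meeting at a node. The same two arguments give the exact conditions under complete recourse. We have not revisited the results of \cite{ZJS} on checking the conditions, series-parallel networks, or mixed-integer defenders.

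\appendix
\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:path}}\label{apd:path}
\begin{proof}
Delete the arcs on which $w$ is zero. Reverse those on which it is negative, changing the sign of $w$ there. Node coordinates are unaffected. The conforming paths are now the directed cycles and the directed paths from a positive node ($w_v>0$) to a negative node ($w_v<0$). If $U$ is the set of nodes reachable from a node $u$, including $u$, then no arc leaves $U$, so
\[
\sum_{v\in U}w_v=-\sum_{e\text{ enters }U}w_e\le0.
\]
Hence every positive node reaches a negative one. By symmetry, every negative node is reached from a positive one. This settles the case $j\in\cV$.

Let $j=(s,u)$ be an arc. If $s\in U$, then $j$ lies on a directed cycle. Otherwise $j$ enters $U$, the sum is negative, and $u$ reaches a negative node. By symmetry, $s$ is reached from a positive node. These two routes are disjoint because $u$ does not reach $s$, and $j$ joins them into the required path.
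\end{proof}

\subsection{Proof of Lemma~\ref{lem:exchange}}\label{apd:exchange}
\begin{proof}
The set $R:=\{z\in Q: y+y'-z\in Q\}$ is a flow polyhedron containing $y$ and $y'$. Let $z$ be the point of $\{z\in R: z_I\le y_I\}$ nearest to $y'$, and put $z':=y+y'-z$.

Suppose that $\sigma z_j>\sigma y'_j$ for some $j\in J$. Lemma~\ref{lem:path} gives a path vector $\chi$ conforming to $y'-z$ with $\sigma\chi_j=-1$. For small $\varepsilon>0$, every coordinate of $z+\varepsilon\chi$ lies between the corresponding coordinates of $z$ and $y'$, so this point belongs to $R$ and is nearer to $y'$. Since $\chi_I\le0$ by \eqref{eq:sign}, it also satisfies $(z+\varepsilon\chi)_I\le y_I$. This contradicts the choice of $z$.
\end{proof}

\subsection{Proof of Proposition~\ref{pps:main}}\label{apd:main}
\begin{proof}
\textbf{Sufficiency.}
Take $\sigma=1$ in (ii) and $\sigma=-1$ in (i) and (iii). Then \eqref{eq:sign} holds for all disjoint $I,J\subseteq S$. For arcs this is the hypothesis. For distinct nodes $i,j$, we always have $\chi_i\chi_j\le0$.

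Given two attacks, absorb their common part into the data, so that they become disjoint sets $I$ and $J$. Let $Q$ be the feasible set of \eqref{eq:model} for $X=\emptyset$. It is a flow polyhedron with upper bounds $u_e=f_e$ on arcs and $u_v=-d_v$ on nodes. We have
\[
\phi(X)=\min_{y\in Q}\ \bigl(c^\top y+p_X(y)\bigr),\qquad p_X(y):=\sum_{e\in X}p_e(y_e).
\]
Here $p_e(t)=\delta_et$ for $e\in S^c$. For the other attacks, $p_e(t)$ is $0$ if $t\le u_e-\delta_e$ and $+\infty$ otherwise. Every $p_e$ is nondecreasing.

In each of the next two displays we may assume that the right-hand side is finite, and we take $z,z'$ from Lemma~\ref{lem:exchange}. If $\sigma=1$, let $y,y'$ be optimal for $I,J$. Then $z_I\le y_I$ and $z_J\le y'_J$, so
\[
\phi(I\cup J)+\phi(\emptyset)\le c^\top(z+z')+p_I(z)+p_J(z)\le\phi(I)+\phi(J).
\]
If $\sigma=-1$, let $y,y'$ be optimal for $I\cup J,\emptyset$. Then $z_I\le y_I$ and $z'_J\le y_J$, so
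\[
\phi(I)+\phi(J)\le c^\top(z+z')+p_I(z)+p_J(z')\le\phi(I\cup J)+\phi(\emptyset).
\]

\medskip
\noindent\textbf{Necessity.}
Suppose that two arcs of $S$ violate the condition in a path $P$. Shorten $P$ so that they are its first arc $i=a_1$ and its last arc $j=a_k$. Reversing $P$ if needed, assume that they are not both backward. Keep all of $S\setminus\{i,j\}$ attacked, and write $\psi(Y):=\phi((S\setminus\{i,j\})\cup Y)$ for $Y\subseteq\{i,j\}$. We prescribe the data as they stand after these fixed attacks. The original data are recovered by lowering the cost, or raising the capacity, of each $e\in S\setminus\{i,j\}$ by $\delta_e$.

Put $h:=\min\{\delta_i,\delta_j\}$ and $M:=\delta_i+\delta_j$. Give capacities $\delta_i,\delta_j$ to $i,j$, capacity $2M$ to the other arcs of $P$, and capacity $0$ to the rest. All arcs other than $i,j$ have cost $0$. Nodes that are not interior to $P$ get demand $-2M$, which makes their constraints redundant. For a constant $\beta$, put
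\[
t_1:=\chi_iy_i-\beta,\qquad t_r:=\chi_{a_r}(y_{a_r}-M)\quad(1<r<k),\qquad t_k:=\chi_jy_j .
\]
At an interior node $v_r$, the inflow $(Ty)_{v_r}$ equals $t_r-t_{r+1}$ plus a constant. Take that constant as the demand. The node constraints then read $t_1\ge t_2\ge\dots\ge t_k$. The middle variables range over $[-M,M]$, which contains $t_k$, so they can be chosen feasibly exactly when $t_1\ge t_k$. The defender's problem has become
\[
\min\{c_iy_i+c_jy_j:\ \chi_iy_i-\chi_jy_j\ge\beta,\ \ 0\le y_i\le\delta_i,\ \ 0\le y_j\le\delta_j\}.
\]
An attack on $e\in\{i,j\}$ either forces $y_e=0$ or raises $c_e$ by $\delta_e\ge h$. In both cases the values are those in Table~\ref{tab:instances}.

\begin{table}[ht]
\centering
\caption{The three instances.}\label{tab:instances}
\smallskip
\begin{tabular}{cccccccc}
\toprule
$(\chi_i,\chi_j)$ & $\beta$ & constraint & $(c_i,c_j)$ & $\psi(\emptyset)$ & $\psi(\{i\})$ & $\psi(\{j\})$ & $\psi(\{i,j\})$\\
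\midrule
$(1,1)$ & $0$ & $y_i\ge y_j$ & $(0,-h)$ & $-h^2$ & $0$ & $0$ & $0$\\
$(-1,1)$ & $-h$ & $y_i+y_j\le h$ & $(-h,-h)$ & $-h^2$ & $-h^2$ & $-h^2$ & $0$\\
$(1,-1)$ & $h$ & $y_i+y_j\ge h$ & $(0,0)$ & $0$ & $0$ & $0$ & $\ge h^2$\\
\bottomrule
\end{tabular}
\end{table}

The first row (same direction) violates supermodularity. The other two (opposite directions) violate submodularity. Finally, complete recourse holds whenever $\phi(S)=\psi(\{i,j\})$ is finite, and this fails only in the third row with $i,j\in S^f$.
\end{proof}

\subsection{Proof of Corollary~\ref{crl:special}}\label{apd:special}
\begin{proof}
The SP value and the negative of the MaxF value are minima of linear functions over flow polyhedra. The sufficiency argument of Appendix~\ref{apd:main} therefore applies, provided that the path used in the proof of Lemma~\ref{lem:exchange} can be taken of the stated kind.

For SP, we have $T(y'-z)=0$, so a conforming path is a cycle. For MaxF, cut the path at its nodes in $\cV_s$ and keep the piece containing the arc $j$. Its vector conforms to $y'-z$ except possibly at nodes of $\cV_s$. There $R$ imposes no bounds, so the step remains in $R$.
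\end{proof}

\subsection{Proof of Proposition~\ref{pps:recourse}}\label{apd:recourse}
\begin{proof}
\textbf{Necessity.}
Let $P$ be a path whose end arcs $i,j\in S$ have opposite directions, and suppose that it is not a funnel. Appendix~\ref{apd:main} gives a counterexample with complete recourse unless we are in the third row with $i,j\in S^f$. In that case some arc $e$ outside $P$ has exactly one interior end $v_m$.

Modify the instance by giving $e$ capacity $h$. Put $s:=y_e$ if $e$ enters $v_m$, and $s:=h-y_e$ if it leaves $v_m$. Choose $c_e=\pm1$ so that the objective is $s$ plus a constant, and reset $d_{v_m}$ so that the constraint at $v_m$ reads $t_m+s\ge t_{m+1}$. The constraints at non-interior nodes remain redundant. Since $t_1,t_k\in[-M,M]$, eliminating the middle variables leaves $y_i+y_j+s\ge h$ with $0\le s\le h$. Up to a common constant, the four values of $\psi$ are $0,0,0,h$. They are finite and violate submodularity.

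\medskip
\noindent\textbf{Sufficiency.}
A finite set function is submodular if its inequality holds for all pairs $X\cup\{i\}$, $X\cup\{j\}$ with distinct $i,j\notin X$, since the general inequality is a telescoping sum of these. Absorb $X$ into the data. If $i,j$ have opposite directions in no path, the argument of Appendix~\ref{apd:main} applies with $I=\{i\}$ and $J=\{j\}$. Otherwise they are the end arcs of a funnel, so $i,j\in S^f$. Put $b_e:=f_e-\delta_e$ for $e\in\{i,j\}$.

Let $y,y'$ be optimal for $\{i\},\{j\}$, and define $Q$ and $R$ as before. Let $z$ be the point of $\{z\in R:z_i\le b_i\}$ nearest to $y'$. It suffices to show that $z_j\le b_j$, because then
\[
\phi(\{i,j\})+\phi(\emptyset)\le c^\top z+c^\top(y+y'-z)=\phi(\{i\})+\phi(\{j\}).
\]

Suppose that $z_j>b_j$. As $y'_j\le b_j$, Lemma~\ref{lem:path} gives a path $P$ whose vector $\chi$ conforms to $y'-z$ and has $\chi_j=-1$. By the choice of $z$, a step along $\chi$ must be blocked, so $\chi_i=1$ and $z_i=b_i$. The portion of $P$ with end arcs $i$ and $j$ is a funnel. Its first arc is forward, so $i$ precedes $j$. In particular $P$ is not a cycle, since a cycle could be started with $j$.

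Let $U$ be the set of interior nodes of this funnel. Complete recourse provides a flow $y^*$ that is feasible under both attacks, and
\[
\sum_{v\in U}(Tz)_v=z_i+z_j>b_i+b_j\ge y^*_i+y^*_j=\sum_{v\in U}(Ty^*)_v\ge\sum_{v\in U}d_v.
\]
Thus $(Tz)_v>d_v$ for some $v\in U$. Let $\chi'$ be the vector of the portion of $P$ from $v$ to its last node. Then $\chi'_i=0$, and $\chi'$ conforms to $y'-z$ except possibly at $v$. At $v$, a small step along $\chi'$ uses part of the slack of $z$ and increases the inflow of $y+y'-z$. Hence, for small $\varepsilon>0$, the point $z+\varepsilon\chi'$ lies in $R$, satisfies the bound on arc $i$, and is nearer to $y'$. This is a contradiction.
\end{proof}

\end{document}
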